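# Reward Changes Are Cheaper than Transition Changes: The Minimax Regret of Switching Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning in a Markov decision process with $S$ states, $A$ actions and diameter $D$ that changes abruptly $l$ times in $T$ steps, where only $k$ of the changes affect the transition probabilities. We prove a regret lower bound of order
$$\sqrt{(D+A)\,S\,l\,T}+\sqrt{DSA\,(k+1)\,T}.$$
We also give an algorithm that matches it up to logarithmic factors once $T/(l+1)$ exceeds a polynomial in $D$, $S$, $A$ and $\log T$. Thus the diameter and the number of actions multiply in the price of a transition change, but only add in the price of a reward change.

## 1 Introduction

A Markov decision process (MDP) is specified by its rewards and its transition probabilities, and the two need not go out of date at the same speed. In online advertising, prices may be revised daily while the way visitors move through a site stays the same for months.

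Gajane, Ortner and Auer (2018) let both components change $l$ times. Their algorithm SW-UCRL keeps one sliding window for both and has regret $\tilde O(l^{1/3}T^{2/3}D^{2/3}S^{2/3}A^{1/3})$. We determine how far this bound can be improved, and how the answer depends on what changes.

### 1.1 Main contribution

If at most $k$ of the $l$ changes affect the transitions, then for large $T$ the minimax regret is
$$\tilde\Theta\Big(\sqrt{(D+A)SlT}+\sqrt{DSA(k+1)T}\Big).\tag{1}$$
The diameter cannot be removed from the first term, even if the transitions are known and the rewards are noise-free. Yet for $k+1\le l/\min\{D,A\}$, the rate (1) is smaller than the known lower bound $\sqrt{DSAlT}$ for unrestricted changes by a factor of order $\sqrt{\min\{D,A\}}$.

The reason is the cost of checking for a change. To rule out new transitions, a learner may need a journey of $D$ steps for every state-action pair. To rule out harmful new rewards, the cost of one journey per state turns out to be enough, in every MDP.

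### 1.2 Related work

For a fixed MDP, Jaksch et al. (2010) proved the lower bound $\Omega(\sqrt{DSAT})$. Zhang and Ji (2019) first matched it, and Zamir et al. (2026) did so with an additive term $\tilde O(DS^2A)$.

For switching MDPs, the best upper bound we know in the literature is $\tilde O(DS\sqrt{A(l+1)T})$, due to Wei and Luo (2021), who do not need to know $l$. Mao et al. (2021) obtained $\Omega(\sqrt{DSAlT})$ by changing the transitions each time, so the second term of our lower bound is theirs. Gerogiannis et al. (2026) treat episodic problems. Changing rewards with known transitions have been studied under mixing assumptions and full information (Even-Dar et al., 2009; Zhao et al., 2022).

Closest to our question is the work of Chen and Luo (2022) on stochastic shortest paths. They give separate variation budgets to costs and transitions and restart the two estimates on separate schedules. We borrow this idea. What is new here is the lower bound $\sqrt{DSlT}$ for reward changes, and the upper bound (1).

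Our proofs use several other known ideas:

- hiding a short opportunity where the learner seldom looks (Garivier and Moulines, 2011; Wei et al., 2016);
- running learners on many time scales (Wei and Luo, 2021);
- ranking learners by realized reward plus a regret allowance (Abbasi-Yadkori et al., 2020), and minimizing an index over recent windows (Seznec et al., 2020);
- decreasing value functions of bounded span (Hong et al., 2025);
- bonuses inversely proportional to visit counts (Lee and Oh, 2025).

### 1.3 Outline

Section 2 fixes the setting and Section 3 proves the lower bound. Section 4 presents the algorithm and its guarantees, which Section 5 derives from lemmas proved in the appendices. Section 6 lists open questions.

## 2 Problem setting

The state space $\mathcal S$ and the action space have sizes $S,A\ge2$. We write $x=(s,a)$ for a state-action pair. A *configuration* consists of a transition kernel $p$ and reward distributions on $[0,1]$ with means $\bar r(x)$. We put $p_xf=\sum_{s'}p(s'|x)f(s')$.

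At step $t$ the learner plays $x_t=(s_t,a_t)$. It then observes a reward $r_t$ and a state $s_{t+1}$ drawn from the active configuration. The *diameter* of a configuration is the maximum over $s\ne s'$ of the least expected time needed to reach $s'$ from $s$.

**Definition 1 (Switching MDP).** An $(l,k)$-switching MDP is a sequence of $T$ configurations, fixed in advance, with diameters at most an integer $D\ge2$. It changes at most $l$ times, and at most $k\le l$ of the changes alter the kernel.

**Definition 2 (Regret).** The regret is $\sum_{t=1}^T(\rho^*(t)-r_t)$, where $\rho^*(t)$ is the optimal average reward of the configuration active at step $t$.

As in the tuned bound for SW-UCRL, the learner knows the parameters, here $S,A,D,T,l,k$. The notation $\tilde O$ hides powers of $\log(SAT/\delta)$, where $\delta$ is the failure probability.

We use two standard facts (Puterman, 1994; Bartlett and Tewari, 2009). They hold for any nonnegative mean rewards when the diameter is at most $D$.

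**(F1)** There is a *bias* $h:\mathcal S\to[0,D\rho^*]$ whose *gaps* $\gamma(x)=\rho^*+h(s)-\bar r(x)-p_xh$ are nonnegative and vanish for some action in every state.

**(F2)** For any function $f$, the value $\rho^*$ lies between the minimum and the maximum over $s$ of $\max_a\{\bar r(x)+p_xf\}-f(s)$.

## 3 Lower bound

**Theorem 1.** *Let $S,A\ge10$, $D\ge20\max\{1,\log_AS\}$ and $T\ge DSA(l+1)$. For every algorithm there is an $(l,k)$-switching MDP on which its expected regret is*
$$\Omega\Big(\sqrt{(D+A)SlT}+\sqrt{DSA(k+1)T}\Big).$$
*For $l\ge2$, the first term is incurred even with a fixed, known kernel.*

The *base configuration* has a home state and an $A$-ary tree, filled level by level, on the other $S-1$ states. The tree has at least $S/2$ leaves and depth at most $1+\log_AS\le D/10$.

- At home, one action is a loop with reward $1/2$. The others, called *attempts*, pay $0$. They lead to the root with probability $2/D$ and otherwise stay at home.
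- At an inner node, the actions pay $0$ and lead to the children.
- At a leaf, one action is a loop with reward $0$. The others, called *exits*, pay $1$ and lead home.

Between two exits the learner takes a step at the root, which pays $0$. Hence on any interval containing $X$ attempts,
$$\sum_t(1/2-r_t)\ge(X-1)/2.\tag{2}$$
In particular, $\rho^*=1/2$.

The adversary can raise $\rho^*$ to $1$ by *activating a hiding place* of either of two kinds.

1. It sets the reward of one leaf's loop to $1$. There are $n\ge S/2$ such places, and the learner inspects one by being at that leaf.
2. It turns one exit into a loop. There are $n\ge S(A-1)/2$ such places, and the learner inspects one by playing that action.

All these configurations have diameter at most $D/10+1+D/2+D/10\le D$.

**Lemma 1.** *With $2\le j\le l$ changes of either kind, the adversary can force expected regret $\Omega(\sqrt{DnjT})$.*

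*Proof.* Form $m=\lfloor j/2\rfloor$ blocks of length $L=\lfloor T/m\rfloor\ge DSA$. Put $w=\lfloor\sqrt{DnL}\rfloor$, so that $400\le w\le L$. Each block contains $J=\lfloor L/w\rfloor$ disjoint slots of length $w$, and $DJn\ge w/2$.

Independently for each block, the adversary does nothing with probability $1/2$. Otherwise it activates a uniformly random place during a uniformly random slot. This takes at most two changes per block.

Condition on the past before a block, and let $X$ be the expected number of attempts in the block if nothing is activated. The expected regret in that case is at least $(X-1)/2$. With an activation, the regret is at least $-1$ outside the slot, by (2). Inside the slot it is nonnegative, and it is at least $(w-1)/2$ if the place is not inspected.

If $X>DJn/8$, the expected regret of the block is therefore at least $w/64-1$.

Suppose instead that $X\le DJn/8$. Without activation, the number of places inspected in a slot is at most one more than the number of moves from home to the root. The inspection probabilities of the $Jn$ combinations of slot and place thus sum to at most $J+2X/D\le Jn/2$. An activation is invisible until it is inspected, so it is missed with probability at least $1/2$. The expected regret of the block is then at least $w/8-1$.

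Leftover steps contribute at least $-1/2$, so the total is at least $mw/100$. Some realization of the adversary's choices attains this average. ∎

*Proof of Theorem 1.* Under our assumptions, Theorem 5 of Jaksch et al. (2010) gives expected regret $0.015\sqrt{DSAT}$ without any change. This covers the first term if $l\le1$ and the second if $k\le1$. Otherwise Lemma 1 gives $\Omega(\sqrt{DSlT})$ and $\Omega(\sqrt{DSAkT})$, respectively.

The remaining term $\sqrt{SAlT}$ follows by the argument of Auer et al. (2002). Make all but one action at each leaf a loop, giving $n\ge S(A-1)/2$ loops at the leaves. Let all rewards be Bernoulli$(1/2)$. In each of $l+1$ blocks of length $L=\lfloor T/(l+1)\rfloor$, raise the mean of a fresh, uniformly random one of these loops by $\alpha=\frac14\sqrt{n/L}$.

One play of that loop contributes Kullback–Leibler divergence at most $4\alpha^2$. By Pinsker's and Jensen's inequalities, its expected number of plays is at most $L/n+L\alpha\sqrt{2L/n}\le L/2$. Each block therefore costs at least $\sqrt{nL}/8$, and leftover steps have nonnegative expected regret. ∎

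## 4 Proposed algorithm: Two-Clock

Two-Clock renews its knowledge of rewards and of transitions at different rates. Set
$$\iota=\Big\lceil\log\frac{20SAT^3}{\delta}\Big\rceil,\qquad R=\sqrt{(D+A)S(l+1)T}+\sqrt{DSA(k+1)T},$$
$$W=\bigg\lceil\sqrt{\frac{(D+A)ST}{l+1}}\bigg\rceil,\qquad q=\bigg\lceil\frac1W\sqrt{\frac{DSAT}{k+1}}\bigg\rceil.$$

The *scales* are the numbers $\epsilon\in\{1,\frac12,\frac14,\dots\}$ with $\epsilon\ge R/T$. There are at most $\iota$ of them. Let $\epsilon_0$ be the largest power of two not exceeding $1/S$. Scales $\epsilon\le\epsilon_0$ are *fine* and scales $\epsilon\ge\epsilon_0$ are *coarse*, so $\epsilon_0$ is both.

At fine scales, *workers* estimate the MDP afresh. Our bound on their regret includes an overhead $\tilde O(DS^2A)$ for each new estimate of the kernel, which is too much at coarse scales. There, *patrols* check a previously learned model instead.

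Both use the following notion. Given numbers $y(x)$, a kernel $P$ and a *level* $g$, call $v:\mathcal S\to[0,2D]$ *feasible* for $(y,P,g)$ if
$$g+v(s)\le\max_a\{y(x)+P_xv\}\quad\text{for all }s.$$
A maximizing action is *greedy*. A pointwise supremum of feasible functions is feasible, so if any exists, there is a greatest one.

### 4.1 Workers

A worker of scale $\epsilon$ has a reward window and a transition window. Each contains all steps from some starting time to the present. Let $n(x)$ and $N(x)$ be the visit counts in the two windows, replaced by $1$ if zero. Let $\hat r$ and $\hat p$ be the respective empirical estimates, taken to be zero and uniform when there are no samples. The bonus is
$$b(x)=\frac{\iota}{\epsilon n(x)}+\frac{2D\iota}{\epsilon N(x)}.$$

The worker starts with $g=1$ and $v\equiv2D$. Before each of its steps, it replaces $v$ by the greatest function below $v$ that is feasible for $(\hat r+b,\hat p,g)$. If there is none, it lowers $g$ by $\epsilon$, resets $v\equiv2D$ and tries again. It then plays greedily. Constants are feasible at level $0$, so at most $2/\epsilon$ levels occur.

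Workers play in *turns* of $D/\epsilon$ steps. Each step earns a *credit* $\beta_t=72b(x_t)+108DS\iota/N(x_t)$. With $Q_m$ denoting the steps of the worker's last $m$ turns, its *index* is
$$\min_{m\ge1}\frac1{|Q_m|}\Big(\frac{111DS\iota}{\epsilon}+\sum_{t\in Q_m}(r_t+\beta_t)\Big).$$
Before its first turn, the index is $+\infty$.

### 4.2 Patrols

Patrols use a known *reference MDP* $\tilde M$ of diameter at most $D$. Its kernel, mean rewards, optimal average reward, bias and gaps are $\tilde p,\tilde r,\tilde\rho,\tilde h,\tilde\gamma$. The *cost* of a trajectory at scale $\epsilon$ is $\sum_t(\epsilon+\tilde\gamma(x_t))$.

**Lemma 2.** *Let $c\ge2$ and $B=cSA\iota+4DS$, and suppose $10B/\epsilon\le T$. There are a function $f:\mathcal S\to[0,2D]$, integers $m(x)\ge0$, and a terminating strategy that ignores observed rewards, called a tour, such that:*

*(a) for all $x$,*
$$\tilde r(x)+\tilde p_xf+\frac{c}{2(m(x)+1)}\le\tilde\rho+\epsilon+f(s);$$

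*(b) in any environment, the tour has cost at most $10B$, and hence length at most $10B/\epsilon$;*

*(c) in $\tilde M$, from any initial state, any given $x$ is visited at least $m(x)$ times with probability at least $9/32$.*

The proof is in Appendix II. The important feature is that travel contributes only $4DS$ to $B$, with no factor $A$.

For a coarse scale $\epsilon$, apply the lemma with $c=64\iota/\epsilon$ to get $f_r,m_r$ and a *reward tour*. Apply it with $c=128D\iota/\epsilon$ to get $f_p,m_p$ and a *transition tour*. Put
$$f=\frac{f_r+f_p}{2},\qquad\eta=\frac{\epsilon}{2D},\qquad\psi(y)=\frac{\log(1+\eta y)}{\eta}.$$

A reward or transition *patrol* consists of $4\iota$ consecutive tours of that kind. Let $n,\hat r,\hat p$ now denote the counts and estimates from this patrol alone. The patrol raises an *alarm* if any of the following holds.

- **(A1)** $\sum_t(\tilde\rho-r_t)$ exceeds four times its cost plus $5D\iota/\epsilon$.
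- **(A2)** Some $n(x)$ is below $m_r(x)$ or $m_p(x)$, according to the kind of patrol.
- **(A3)** In a reward patrol, some visited $x$ has $\hat r(x)>\tilde r(x)+2\epsilon+\frac{\iota}{\epsilon n(x)}$.
- **(A4)** In a transition patrol, some visited $x$ has $\hat p_x\psi(f)>\psi(\tilde p_xf)+\epsilon+\frac{2D\iota}{\epsilon n(x)}$.

The reference MDP comes from a *survey*. Let $n_*=O(DS^3A\iota^2)$ be the largest of the above length bounds $10B/\epsilon$. Put $\zeta=1/(16n_*)$, so that $2D\zeta\le\epsilon_0$. A survey estimates all mean rewards and transition distributions to accuracy $\zeta$ in $O(D^4S^8A^3\iota^5)$ steps. Appendix IV specifies it.

### 4.3 Schedule and guarantees

> **Figure 1: The Two-Clock algorithm.** For rounds $i=0,1,2,\dots$:
>
> 1. If $i=0$ or the previous round raised an alarm, run a survey to get a new $\tilde M$.
> 2. A scale $\epsilon$ is *fully renewed* if $q/\epsilon$ divides $i$, or if $\epsilon$ is coarse and this round had a survey. It is *renewed* if it is fully renewed or $1/\epsilon$ divides $i$.
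> 3. At each renewed coarse scale, run a reward patrol. If the renewal is full, also run a transition patrol.
> 4. At each renewed fine scale, replace the worker by a new one whose reward window starts with this round. It inherits the transition window, unless the renewal is full, in which case that window restarts too.
> 5. While the round has lasted fewer than $W$ steps, give a turn to a worker with the largest index. Raise an alarm if that index is below $\tilde\rho-221\epsilon_0$.
>
> Alarms do not interrupt the round.

**Theorem 2.** *There is a universal constant $C$ such that if $T\ge C(l+1)(DSA\iota)^{16}$, then on every $(l,k)$-switching MDP, Two-Clock has regret $\tilde O(R)$ with probability at least $1-\delta$.*

Taking $\delta=1/T$ and using Theorem 1 gives the announced rate.

**Corollary 1.** *Under the assumptions of Theorems 1 and 2, the minimax expected regret is given by (1).*

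For a fixed kernel, workers alone suffice and the condition on $T$ disappears.

**Theorem 3.** *For $k=0$ and every $T$, there is an algorithm whose regret, with probability at least $1-\delta$, is*
$$\tilde O\Big(\sqrt{(D+A)SlT}+\sqrt{DSAT}+DS^2A\Big).$$

## 5 Analysis of Two-Clock

The next two lemmas hold together on an event of probability at least $1-\delta$ (Appendix I). They are proved in Appendices III and IV. Call a worker *clean* if the configuration is constant on its reward window and the kernel is constant on its transition window.

**Lemma 3.** *A clean worker of scale $\epsilon$ has index at least $\rho^*-220\epsilon$.*

**Lemma 4.** *(i) No alarm is raised unless a change has occurred since the start of the latest survey.*

*(ii) Suppose a reward patrol and a transition patrol with the same $\tilde M$ and $\epsilon$ raise no alarm. Suppose the mean rewards equal $\bar r$ throughout the first, and the kernel equals $p$ throughout the second. Then the MDP $(p,\bar r)$ has $\rho^*\le\tilde\rho+7\epsilon$.*

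In (ii), the rewards may change between the two patrols. This is what lets transition patrols be rare.

### 5.1 Proof of Theorem 2

By the assumption on $T$, the number $\epsilon_0$ is a scale, and the survey and patrols of a round take at most $W$ steps. A turn takes at most $DT/R\le W$ steps. So every complete round has between $W$ and $2W$ steps.

**Good rounds.** Call round $i$ *$\epsilon$-quiet* if both of the following hold:

- there is no change in rounds $i',\dots,i$, where $i'$ is the last multiple of $1/\epsilon$ up to $i$;
- there is no change of kernel in rounds $i'',\dots,i$, where $i''$ is the last multiple of $q/\epsilon$ up to $i$.

At most $(l+qk)/\epsilon$ rounds are not $\epsilon$-quiet. A round that is quiet at one scale is quiet at all larger scales.

A round is *good* if it is complete, is $1$-quiet, and has no survey or alarm. By Lemma 4(i), at most $l$ rounds have an alarm. The rounds that are not good therefore have total regret $O((l+1+qk)W)=O(R)$.

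For a good round $i$, let $\epsilon(i)$ be the smallest scale at which it is quiet. Either $\epsilon(i)\le2R/T$, or the round is not quiet at the scale $\epsilon(i)/2$. Hence
$$W\sum_{i\text{ good}}\epsilon(i)\le2R+W\sum_\epsilon2\epsilon\cdot\frac{l+qk}{\epsilon}=\tilde O(R).\tag{3}$$

Consider the latest reward patrol and the latest transition patrol of scale $\max\{\epsilon(i),\epsilon_0\}$ up to the end of a good round $i$. Both use the current $\tilde M$, because every survey is followed by all patrols. Neither raised an alarm, since that would have caused a later renewal. By quietness and Lemma 4(ii),
$$\rho^*\le\tilde\rho+7\max\{\epsilon(i),\epsilon_0\}.\tag{4}$$

Every turn in round $i$ goes to a worker of index at least $\rho^*-228\epsilon(i)$. If $\epsilon(i)\le\epsilon_0$, this follows from Lemma 3, because the worker of scale $\epsilon(i)$ is clean. Otherwise it follows from (4) and the absence of an alarm in step 5.

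**Regret of turns.** A *stretch* is a maximal sequence of consecutive good rounds with the same $\epsilon(i)$. The good rounds form $O(l+1)$ maximal intervals, and $\epsilon(i)$ is nonincreasing on each. So there are $\tilde O(l+1)$ stretches.

Fix a stretch and a worker of scale $\epsilon$ that plays in it. Its earlier turns in the stretch, if any, form one of the sets $Q_m$ at the time its last turn there begins. That last turn has regret at most $D/\epsilon$. By the definition of the index, the set $Q$ of all its steps in the stretch satisfies
$$\sum_{t\in Q}(\rho^*-r_t)\le228\epsilon(i)|Q|+\frac{112DS\iota}{\epsilon}+\sum_{t\in Q}\beta_t.\tag{5}$$

The first terms in (5) sum to $\tilde O(R)$ by (3).

For the second terms, the lifetimes of the workers of one scale are disjoint intervals, as are the stretches. The number of intersecting pairs is therefore at most the number of renewals plus the number of stretches. The stretches contribute $\tilde O((l+1)DS\,T/R)=\tilde O(R)$. We charge the remaining $\tilde O(DS/\epsilon)$ to each renewal.

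For the credits, $\sum_t1/n(x_t)\le SA\iota$ over a reward window, and likewise $\sum_t1/N(x_t)\le SA\iota$ over a transition window. We charge $\tilde O(SA/\epsilon)$ to each renewal and
$$\tilde O(DSA/\epsilon+DS^2A)\tag{6}$$
to each full renewal. At fine scales, (6) is $\tilde O(DSA/\epsilon)$.

**Regret of patrols.** A patrol of scale $\epsilon$ and length $L$ has cost between $\epsilon L$ and $40\iota B$. In a good round, (A1) does not occur. By (4), the patrol's regret is then at most
$$7\epsilon(i)L+440\iota B+5D\iota/\epsilon.$$
The first terms are again covered by (3). The rest is $\tilde O((D+A)S/\epsilon)$ for a reward patrol and $\tilde O(DSA/\epsilon)$ for a transition patrol.

**Summing the charges.** At every scale, each renewal has been charged $\tilde O((D+A)S/\epsilon)$ and each full renewal a further $\tilde O(DSA/\epsilon)$. The divisibility conditions cause at most $1+\epsilon T/W$ renewals and $1+\epsilon T/(qW)$ full renewals. Since $1/\epsilon\le T/R$, their charges total
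$$\tilde O\bigg((D+A)S\Big(\frac TR+\frac TW\Big)+DSA\Big(\frac TR+\frac T{qW}\Big)\bigg)=\tilde O(R).$$
Surveys cause at most $l+1$ further full renewals per coarse scale. These add $\tilde O((l+1)DS^2A)=\tilde O(R)$. ∎

### 5.2 Proof of Theorem 3

The claim is trivial if $R\ge T$. Otherwise treat every scale as fine, omit surveys, patrols and alarms, and renew fully only in round $0$.

In every good round the worker of scale $\epsilon(i)$ is clean, so (3) and (5) still hold. The charge (6) arises once per scale and totals $\tilde O(R+DS^2A)$. The other charges are bounded as before. ∎

## 6 Discussion and Further Directions

For long horizons, the bound for SW-UCRL can be lowered to (1) and, up to logarithms, no further. Two-Clock is meant to establish this rate. Its constants are large, and we make no claim about its running time.

We have not determined whether (1) holds for all $T\ge DSA(l+1)$, or whether it can be attained without knowing $l$ and $k$. We also rely on the changes being fixed in advance when old transition samples are reused for new rewards. In episodic problems, adaptively chosen rewards are known to be more costly (Wu et al., 2021).

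## Appendix I. Concentration inequalities

Consider a set of steps whose membership is predictable, that is, determined by the history up to and including $a_t$. Let $u_t$ be predictable positive functions on $\mathcal S$. Below, $p$ and $\bar r$ refer to the configuration at step $t$. Each of the following holds with probability at least $1-e^{-\iota}$, simultaneously for all initial segments $Q$ of the set:
$$\sum_{t\in Q}\log\frac{u_t(s_{t+1})}{p_{x_t}u_t}\le\iota,\tag{C1}$$
$$\pm\sum_{t\in Q}(r_t-\bar r(x_t))\le\epsilon|Q|+\iota/\epsilon\quad\text{(for each sign).}\tag{C2}$$
Both are instances of Ville's inequality for nonnegative supermartingales. For (C1), the product of the ratios is a martingale. For (C2), use Hoeffding's lemma with parameter $8\epsilon$.

By the method of types (Cover and Thomas, 2006, Theorem 11.2.1), the empirical distribution of $N\le T$ independent samples from $p_x$ satisfies
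$$\mathrm{KL}(\hat p_x\|p_x)\le S\iota/N,\tag{C3}$$
except with probability $(N+1)^Se^{-S\iota}\le2Te^{-\iota}$.

We use seven forms of (C1) and four of (C2). Each is indexed by a starting time and at most a pair, a scale and a configuration. Each use of (C3) is indexed by a starting time, a pair and $N$. Together with the survey and coverage events of Appendix IV, the total failure probability is at most $20SAT^3e^{-\iota}\le\delta$. Statements about a period without changes are obtained by coupling with the process frozen at the start of that period.

At scale $\epsilon$, recall that $\eta=\epsilon/(2D)$, and define
$$\phi(y)=-\frac{\log(1-\eta y)}{\eta}.$$
On $[0,D]$, the function $\phi$ is convex, with values in $[0,2D]$ and slope in $[1,1+\epsilon]$. On the same interval $\psi$ is concave, with values in $[0,D]$ and slope in $[1-\epsilon/2,1]$.

## Appendix II. Proof of Lemma 2

Put $g=\tilde\rho+\epsilon\le2$. The tour has two phases.

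1. Travel to a fixed state by a policy with expected travel time at most $D$ in $\tilde M$.
2. Let $n(x)$ count visits during this phase, and put $y(x)=\tilde r(x)+c/(n(x)+1)$. At each step, play greedily for the greatest function $v_t$ feasible for $(y,\tilde p,g)$. The phase is *completed* when no feasible function exists.

The tour is aborted as soon as the cost of the current phase exceeds $4B$. One step costs at most $D+2\le B$, which proves (b).

**Expected cost in $\tilde M$.** By the definition of $\tilde\gamma$ and optional stopping, a phase has expected cost at most $\mathbb E\sum_t(g-\tilde r(x_t))+D$. For the first phase this is at most $3D\le B$.

In the second phase $y$ only decreases, so $v_t$ is pointwise nonincreasing in $t$. Each of its $S$ coordinates falls by at most $2D$ in total. Telescoping gives
$$\sum_t\big(v_t(s_{t+1})-v_t(s_t)\big)\le2D+2DS.\tag{7}$$
Feasibility gives
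$$g-\tilde r(x_t)\le\frac{c}{n(x_t)+1}+\tilde p_{x_t}v_t-v_t(s_t).$$
The first terms on the right sum to at most $cSA\iota$. By (7), the expected cost is at most $cSA\iota+3D+2DS\le B$.

By Markov's inequality, each phase ends without being aborted with probability at least $3/4$.

**The function $f$.** When the second phase is completed, the MDP $(\tilde p,y)$ has optimal average reward $\rho_y<g$. Otherwise, by (F1), the rewards $(g/\rho_y)y\le y$ would have a bias in $[0,2D]$, and this bias would be feasible. So (F1) gives a function $F:\mathcal S\to[0,2D]$ with
$$\tilde r(x)+\frac{c}{n(x)+1}+\tilde p_xF\le g+F(s)\quad\text{for all }x.\tag{8}$$

Condition on completion in $\tilde M$. This conditional law does not depend on the tour's initial state. Let $f$ be the conditional mean of $F$, and let $m(x)$ be an integer conditional median of $n(x)$.

The conditional mean of $1/(n(x)+1)$ is at least $1/(2(m(x)+1))$, so averaging (8) gives (a). The probability in (c) is at least $\frac34\cdot\frac34\cdot\frac12=\frac9{32}$. ∎

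## Appendix III. Proof of Lemma 3

Let $h$ and $\gamma$ be the bias and gaps of the current configuration. Because the configurations are fixed in advance, $h$ is deterministic. We may therefore apply (C1) with $u=1\mp\eta h$ to the whole transition window, even where it predates the current rewards. Together with (C2), this gives for all $x$
$$|\hat r(x)-\bar r(x)|\le\epsilon+\frac{\iota}{\epsilon n(x)},\tag{9}$$
$$\hat p_x\phi(h)\ge\phi(p_xh)-\frac{2D\iota}{\epsilon N(x)},\qquad\hat p_x\psi(h)\le\psi(p_xh)+\frac{2D\iota}{\epsilon N(x)}.\tag{10}$$
Without samples these inequalities are trivial.

Since $p_xh-h(s)=\rho^*-\bar r(x)-\gamma(x)$ and $|\rho^*-\bar r(x)|\le1$, the tangent lines at $h(s)$ give
$$\phi(p_xh)-\phi(h(s))\ge\rho^*-\bar r(x)-\epsilon-2\gamma(x),\tag{11}$$
$$\psi(p_xh)-\psi(h(s))\le\rho^*-\bar r(x)+\epsilon/2-\gamma(x)/2.\tag{12}$$

**Step 1: the level stays high.** Apply (9), (10) and (11) to an action with $\gamma(x)=0$ in each state. They show that $\phi(h)$ is always feasible at every level $g\le\rho^*-2\epsilon$. On entering such a level the worker resets $v\equiv2D$. By induction it then keeps $v\ge\phi(h)$ and never leaves the level. Hence $g\ge\rho^*-3\epsilon$ throughout.

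**Step 2: the gaps have a small sum.** Consider a step $t$ of the worker, and write $x=x_t$ and $s=s_t$. Put $z=v-\psi(h)+D$, which takes values in $[0,3D]$.

Greediness gives $\hat p_xv-v(s)\ge g-\hat r(x)-b(x)$. With Step 1, (9), (10) and (12), this yields
$$\hat p_xz-z(s)\ge\gamma(x)/2-5\epsilon-2b(x).$$

Let $u_t=\exp(z/(3D))$, with values in $[1,e]$. The variational inequality for the Kullback–Leibler divergence and (C3) give
$$\hat p_x\log u_t\le\log p_xu_t+S\iota/N(x),$$
which is again trivial without samples. Therefore
$$\log\frac{p_xu_t}{u_t(s)}\ge\frac{\gamma(x)/2-\xi_t}{3D},\qquad\text{where }\xi_t=5\epsilon+\frac{\beta_t}{36}.$$

Let $\chi(y)=-\log(4-y)$. It is convex and increasing on $[1,e]$, and its range there has length less than $1$. Using $y-1\ge\log y$, and $y/(4-y)\in[\frac13,3]$ on $[1,e]$, we get
$$\chi(p_xu_t)-\chi(u_t(s))\ge\frac{u_t(s)}{4-u_t(s)}\cdot\frac{\gamma(x)/2-\xi_t}{3D}\ge\frac{\gamma(x)}{18D}-\frac{\xi_t}{D}.\tag{13}$$

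Now let $Q=Q_m$. By (C1) applied to $4-u_t$,
$$\sum_{t\in Q}\big(\chi(p_{x_t}u_t)-\chi(u_t(s_{t+1}))\big)\le\iota.$$
Within a level, each coordinate of $\chi(u_t)$ starts from its largest possible value and falls by less than $1$. There are $m$ turns and at most $2/\epsilon$ levels. Telescoping as in (7) gives
$$\sum_{t\in Q}\big(\chi(u_t(s_{t+1}))-\chi(u_t(s_t))\big)\le m+2S/\epsilon.$$
Summing (13) and using $Dm=\epsilon|Q|$, we obtain
$$\sum_{t\in Q}\gamma(x_t)\le108\epsilon|Q|+\frac12\sum_{t\in Q}\beta_t+\frac{54DS\iota}{\epsilon}.\tag{14}$$

**Step 3: from gaps to rewards.** Apply (C1) with $u=1-\eta h$ and telescope within each turn. The left sides of (11) then sum over $Q$ to at most $2D\iota/\epsilon+2Dm$. By (C2) and (14),
$$\sum_{t\in Q}(\rho^*-r_t)\le4\epsilon|Q|+2\sum_{t\in Q}\gamma(x_t)+\frac{3D\iota}{\epsilon}\le220\epsilon|Q|+\sum_{t\in Q}\beta_t+\frac{111DS\iota}{\epsilon}.$$
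This holds for every $m$, which is the claim. ∎

## Appendix IV. Proof of Lemma 4

**The survey.** Put $N_0=\lceil8S\iota/\zeta^2\rceil$. For each pair $x$ in turn, run UCRL2 for $L$ steps with the artificial reward $\mathbf 1\{x_t=x\}$. The optimal average of this reward is at least $1/(D+1)$.

By Theorem 2 of Jaksch et al. (2010), in a fixed MDP such a run has regret at most $34DS\sqrt{AL\log(L/\delta')}$ with probability at least $1-\delta'$. Take $\delta'=e^{-\iota}$. A suitable $L=O(DN_0+D^4S^2A\iota)$ then gives at least $L/(2D+2)\ge N_0$ visits to $x$.

Let $\tilde r$ and $\hat p$ be the estimates from the first $N_0$ visits to each pair. Let $\tilde p$ be any kernel of diameter at most $D$ with $\|\tilde p_x-\hat p_x\|_1\le\zeta/2$ for all $x$. If samples are missing or no such kernel exists, choose any $\tilde M$ of diameter at most $D$.

If no change occurs during the survey, then Hoeffding's inequality, (C3) and Pinsker's inequality give
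$$|\tilde r(x)-\bar r(x)|\le\zeta,\qquad\|\tilde p_x-p_x\|_1\le\zeta\qquad\text{for all }x.\tag{15}$$

**Part (i).** Suppose that no change has occurred since the survey began, so that (15) holds. Recall that $2D\zeta\le\epsilon_0\le\epsilon$. We exclude each kind of alarm.

*(A1).* By (15) and the argument for (11),
$$\phi(p_x\tilde h)-\phi(\tilde h(s))\ge\tilde\rho-\tilde r(x)-2\epsilon-2\tilde\gamma(x).$$
By (C1), the left sides sum over a patrol to at most $2D\iota/\epsilon+2D$. By (C2) and (15), $\sum_t(\tilde r(x_t)-r_t-2\epsilon)\le\iota/\epsilon$. Adding these gives
$$\sum_t(\tilde\rho-r_t)\le4\sum_t(\epsilon+\tilde\gamma(x_t))+5D\iota/\epsilon.$$

*(A2).* The laws of a tour under $p$ and $\tilde p$ differ in total variation by at most $n_*\zeta/2=1/32$. By Lemma 2(c), each tour meets the quota of a given pair with conditional probability at least $1/4$. All $4\iota$ tours miss it with probability at most $e^{-\iota}$.

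*(A3).* This is excluded by (C2) and (15).

*(A4).* By (C1) with $u=1+\eta f$,
$$\hat p_x\psi(f)\le\psi(p_xf)+\frac{2D\iota}{\epsilon n(x)}.$$
Moreover, $\psi(p_xf)\le\psi(\tilde p_xf)+2D\zeta$ by (15).

*Step 5 of the algorithm.* Applying (F2) to $\tilde h$ gives $\rho^*\ge\tilde\rho-(D+1)\zeta\ge\tilde\rho-\epsilon_0$. The scale $\epsilon_0$ was fully renewed in the round of the survey, so its worker is clean. By Lemma 3, its index is at least $\tilde\rho-221\epsilon_0$.

**Part (ii).** Here we do not assume (15). Define
$$e_r(x)=\frac{4\iota}{\epsilon(m_r(x)+1)},\qquad e_p(x)=\frac{8D\iota}{\epsilon(m_p(x)+1)}.$$
Averaging Lemma 2(a) for the two tours gives
$$\tilde p_xf-f(s)\le\tilde\rho-\tilde r(x)+\epsilon-4e_r(x)-4e_p(x).\tag{16}$$

The reward patrol triggered neither (A2) nor (A3), so (C2) gives
$$\bar r(x)\le\tilde r(x)+3\epsilon+e_r(x).\tag{17}$$
For an unvisited pair this is trivial, because then $m_r(x)=0$.

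For the transition patrol, put $u=1+\eta f$ and apply (C1) to $1/u$. Since (A4) did not occur, each visited pair satisfies
$$\log p_x(1/u)\ge-\hat p_x\log u-\frac{\iota}{n(x)}\ge-\log\tilde p_xu-\eta\epsilon-\frac{2\iota}{n(x)}.$$
As $\tilde p_xu\ge1$, it follows that
$$p_x(1/u)\ge\frac{1}{\tilde p_xu}-\eta\epsilon-\frac{2\iota}{n(x)}.$$
Let $\theta(y)=y/(1+\eta y)$, so that $\theta(f)=(1-1/u)/\eta$. Using $n(x)\ge m_p(x)$, we get
$$p_x\theta(f)\le\theta(\tilde p_xf)+\epsilon+e_p(x).\tag{18}$$
This too is trivial for unvisited pairs.

On $[0,2D]$, the function $\theta$ is concave with slope between $\max\{\frac14,1-2\epsilon\}$ and $1$. Its tangent line at $f(s)$ and (16) give
$$\theta(\tilde p_xf)-\theta(f(s))\le\tilde\rho-\tilde r(x)+3\epsilon-e_r(x)-e_p(x).\tag{19}$$

Adding (17), (18) and (19) yields
$$\bar r(x)+p_x\theta(f)-\theta(f(s))\le\tilde\rho+7\epsilon\quad\text{for all }x.$$
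By (F2), $\rho^*\le\tilde\rho+7\epsilon$. ∎
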